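# Multiple consistent roots of regression *M*-equations when the design has heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression *M*-estimators whose score $\psi$ is bounded, smooth and not monotone, with $E\psi(R)=0$ and $E\psi'(R)>0$. The rows of the design are sampled from an isotropic normal scale mixture with tail index $q>2$, such as the multivariate $t_q$. Let $p\to\infty$ and $p/n\to0$. All roots in a small fixed ball about the true parameter are consistent at the usual rate. However, there is only one such root, with probability tending to one, if and only if $p=o(n^{1-2/q})$. This contradicts the uniqueness for random designs asserted by Portnoy (1984). A linear combination has its usual normal limit for every choice of root if and only if $p=o(n^{1-1/(q-1)})$. Beyond that point, its largest bias among the roots is asymptotic to $\kappa(p/n)^{(q-1)/2}$, with $\kappa$ explicit. Gradient flow started at a small fixed distance in the corresponding direction has exactly this bias, at times between $q\log(n/p)$ and a power of $n/p$.

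*Key words and phrases.* Redescending *M*-estimators, increasing dimension, multiple roots, leverage, asymptotic normality.

## 1. Introduction

Let $Y_i=x_i'\beta+R_i$, $i=1,\dots,n$, where $x_i\in\mathbb R^p$ and the errors are i.i.d. After a translation the true parameter is $0$, and an *M*-estimator with score $\psi=\rho'$ solves

$$\sum_{i=1}^n x_i\psi(R_i-x_i'\beta)=0. \tag{1.1}$$

The solutions are the stationary points of $Q(\beta)=\sum\rho(R_i-x_i'\beta)$. When $\psi$ is not monotone, "the" estimator is usually taken to mean the consistent root.

Portnoy (1984) gave a basis for this usage when $p(\log p)/n\to0$. Under his design conditions X1–X4, a ball of fixed radius contains exactly one root, and its squared norm is $O_p(p/n)$ (his Theorem 3.2 and Corollary 3.3). His Section 4 asserts that the conditions hold in probability for a class of random designs that includes the isotropic normal scale mixtures.

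We determine how far uniqueness really extends for these mixtures, and what happens when it ends. Suppose the mixing scale has tail index $q>2$, and put

$$h=p/n,\qquad m=nh^{q/2},\qquad w=h^{(q-1)/2}.$$

Under the conditions of Section 2, the following hold with explicit positive constants $\nu$ and $\kappa$.

1. The probability that the ball contains exactly one root is $e^{-\nu m}+o(1)$. If $m\to\infty$, it contains at least $2^{(\nu-o_p(1))m}$ local minimizers of $Q$ (Theorem 4.2).
2. For a unit vector $a$, the extreme values of $a'\beta$ over these roots equal the usual linear term plus $\pm\kappa w+o_p(w+n^{-1/2})$ (Theorem 5.1).
3. Gradient flow started at a small positive multiple of $a$ attains the upper extreme, to the same accuracy, over a long range of times (Theorem 5.3).

Thus the condition $p^2/n\to0$, which Portnoy set out to remove, is necessary and sufficient for uniqueness with $t_4$ rows. With $t_3$ rows it is necessary and sufficient for normality of every root. The difficulty lies in the choice of root: all the roots are norm consistent, and an equivariant choice remains asymptotically normal.

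Sufficient conditions for normality with growing $p$ were given by Huber (1973), Portnoy (1985), Mammen (1989) and He and Shao (2000). For nonconvex losses, Mei, Bai and Montanari (2018) prove uniqueness for sub-Gaussian rows when $n\ge Cp\log p$, and Loh (2017) treats sparse penalized estimators. Montanari and Saeed (2026) study local minima of Tukey's loss for Gaussian rows with $p$ proportional to $n$. Reeds (1985) found a Poisson number of extra local maxima of the Cauchy likelihood, but those are inconsistent. That a leverage point can create a local minimum is well known. I know of no earlier determination of the two thresholds above, or of the spread of the consistent roots.

The proofs reduce (1.1) to one scalar equation for each long row. For convex losses, an equation of that form underlies the work of El Karoui et al. (2013) and El Karoui (2018). Its bistable version is familiar from the physics of pinning (Labusch, 1969). The main step here, Lemma 4.1, passes from prescribed solutions of many scalar equations to an exact root. It uses the fact that global minimizers avoid sufficiently concave parts of a loss, which is known in nonconvex regularization (Nikolova, 2005).

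## 2. Conditions and constants

The following conditions are in force throughout.

*Condition on $p$.* Assume $p\to\infty$ and $h\to0$. Then $m=o(p)$ and $w=m/\sqrt{np}$.

*Conditions on $R_i$ and $\psi$.* The function $\psi$ is bounded by $B$. Its derivative is bounded, Lipschitz and somewhere negative. The errors have a fixed law with

$$E\psi(R)=0,\qquad d=E\psi'(R)>0,\qquad \sigma^2=E\psi^2(R)/d^2>0.$$

These conditions imply Portnoy's P1 and P2. They hold, for example, for the biweight, Welsch and Cauchy scores with centered normal errors.

*Conditions on $X$.* The rows are $x_i=s_ig_i$, where $g_i\sim\mathcal N_p(0,I)$ and all the $s_i,g_i,R_i$ are independent. The $s_i>0$ have a fixed law with

$$Es^2=1,\qquad t^qP(s>t)\to c_0\in(0,\infty)\quad\text{as }t\to\infty,$$

for some $q>2$.

Portnoy's hypothesis (4.3) holds for these rows by dominated convergence, since their two-dimensional marginals do not depend on $p$. His condition X2 requires, for each $\epsilon>0$ and some $C$, that

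$$\sum (x_i'y)^2\,1\{|x_i'y|>C\}\le\epsilon n\quad\text{for all unit vectors } y.$$

If $m\to\infty$, then with probability tending to one some row has $\|x_i\|^2\ge n$, and $y=x_i/\|x_i\|$ violates X2. So the X2 part of his Theorem 4.1 is false for $p\sim n^\alpha$ with $1-2/q<\alpha<1$. This is the usual effect of heavy tails on the largest eigenvalue. It does not by itself decide whether the root is unique.

*The constants.* For $v>0$ and real $y$, let $r_-(v,y)\le r_+(v,y)$ be the smallest and largest solutions of

$$r+v^2\psi(r)/d=y. \tag{2.1}$$

Let $\mu$ be the measure under which $v$ has intensity $c_0qv^{-q-1}dv$ and, given $v$, $y$ has the law of $R+\sigma vN$. Here $N$ is standard normal and independent of $R$. Define

$$\nu=\mu\{r_+>r_-\},\qquad \kappa=\frac1{\sqrt{2\pi}}\int\frac{r_+-r_-}{v}\,d\mu. \tag{2.2}$$

Both are finite, because $r_+=r_-$ when $v^2\sup|\psi'|<d$, and always $r_+-r_-\le2Bv^2/d$. Both are positive, because the left side of (2.1) is not monotone for large $v$.

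Call $(v,y)$ *regular* if $1+v^2\psi'(r)/d\ne0$ at every solution. The regular set $\mathcal R$ is open, and its complement is $\mu$-null by Sard's theorem. On $\mathcal R$ the number of solutions is finite and locally constant, the solutions vary continuously, and $1+v^2\psi'(r_\pm)/d>0$.

*Notation.* Put

$$F(\beta)=\frac1{nd}\sum x_i\psi(R_i-x_i'\beta),\qquad \bar\beta=F(0),\qquad \mathcal Z=\{\beta:\|\beta\|\le\delta,\ F(\beta)=0\},$$

where $\delta>0$ is any sufficiently small constant. Let $a=a_n$ be nonrandom unit vectors, and write $v_i=s_i\sqrt h$ and $z_i=a'g_i$. Given the scales and errors, $\bar\beta$ is spherical normal. Hence

$$\|\bar\beta\|^2=(\sigma^2+o_p(1))h,\qquad \sqrt n\,a'\bar\beta\to_D\mathcal N(0,\sigma^2). \tag{2.3}$$

We abbreviate "with probability tending to one" to w.h.p. Constants $c,C$ may change from line to line.

## 3. The basic approximation results

Two standard Gaussian facts are used; see Vershynin (2018, Chapters 2, 4 and 7). First, Bernstein's inequality on a net of the sphere gives, for fixed real $c_i$ and with probability at least $1-2e^{-t}$,

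$$\Big\|\sum c_i(g_ig_i'-I)\Big\|\le C\Big\{\Big((p+t)\sum c_i^2\Big)^{1/2}+(p+t)\max|c_i|\Big\}. \tag{3.1}$$

For $c_i\ge0$ this implies $\|\sum c_ig_ig_i'\|\le C\{\sum c_i+(p+t)\max c_i\}$. Second, by the Sudakov–Fernique inequality, of two centered Gaussian processes the one with smaller increment variances has the smaller expected supremum.

Define

$$A_\epsilon(\beta,\beta^*)=\frac1{nd}\sum_{v_i\le\epsilon}c_ix_ix_i',\qquad c_i=\int_0^1\psi'\big(R_i-x_i'(\beta+t(\beta^*-\beta))\big)\,dt.$$

**LEMMA 3.1.** *There are $C,\gamma_0>0$ with the following property. Let each of $\epsilon,\delta\in[h^{1/4},1]$ be constant or tend to zero. Then w.h.p.*

$$\sup\{\|A_\epsilon(\beta,\beta^*)-I\|:\|\beta\|,\|\beta^*\|\le\delta\}\le C(\epsilon^2+\delta^{\gamma_0}).$$

PROOF. Put $S=\delta^{-1/8}$, so that $s_i\le S$ implies $v_i\le\epsilon$. Since $Es^21\{s>S\}\le CS^{2-q}$, we have $\sum s_i^21\{s_i>S\}\le CnS^{1-q/2}$ w.h.p. (Use the law of large numbers if $S$ is constant, and Markov's inequality otherwise.) By (3.1) with $t=p$, the rows with $s_i>S$ contribute at most $C(S^{1-q/2}+\epsilon^2)$ in norm.

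Now consider the rows with $s_i\le S$. If $c_i$ is replaced by $\psi'(R_i)$, then (3.1) and Chebyshev's inequality put their contribution within $C(S^2\sqrt h+S^{2-q})$ of $I$, w.h.p.

It remains to bound the effect of this replacement. W.h.p. $\|\sum g_ig_i'\|\le Cn$. Then $|x_i'\beta|+|x_i'\beta^*|\le\delta^{1/2}$ for all but $\alpha n$ of these rows, where $\alpha=\min(1,C\delta^{3/4})$. Since $\psi'$ is Lipschitz, the nonexceptional rows cause an error of at most $CS^2\delta^{1/2}$.

There are at most $(e/\alpha)^{\alpha n}$ index sets $J$ of size at most $\alpha n$. By (3.1) and a union bound, w.h.p. all of them satisfy

$$\Big\|\sum_Jg_ig_i'\Big\|\le C\{\alpha n\log(e/\alpha)+p\}\le Cn\delta^{1/2}.$$

So the exceptional rows also cause an error of at most $CS^2\delta^{1/2}$. Take $\gamma_0=\min\{1/4,(q-2)/16\}$. □

Fix $\epsilon$ and $\delta$ so small that the bound in Lemma 3.1 is at most $1/2$ and $\epsilon^2\sup|\psi'|<d$. Call the rows in $H=\{i:v_i>\epsilon\}$ *heavy* and the others *light*. Write $A=A_\epsilon$, and let $F_L$ be the part of $F$ due to the light rows. For $u\in\mathbb R^H$ let $Mu=(nd)^{-1}\sum_Hx_iu_i$. With $r_i=R_i-x_i'\beta$ and $u_i=\psi(r_i)$,

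$$F(\beta)=F_L(\beta)+Mu,\qquad F_L(\beta)-F_L(\beta^*)=-A(\beta,\beta^*)(\beta-\beta^*).$$

W.h.p.,

$$\|A-I\|\le\tfrac12\quad\text{on the ball of radius }\delta. \tag{3.2}$$

Put $\Lambda^2=\sum_Hv_i^2$. Taking expectations shows that $|H|$, $\sum_Hv_i$, $\Lambda^2$ and $\sum_Hv_i^2z_i^2$ are all $O_p(m)$. Let $G_J$ and $X_J$ have rows $g_i'$ and $x_i'$, $i\in J$.

**LEMMA 3.2.** *There is $\gamma>0$ such that w.h.p., for all $\beta,\beta^*$ of norm at most $h^{1/4}$:*

(a) $\|G_HG_H'/p-I\|\le h^\gamma$;

(b) $\|(A(\beta,\beta^*)-I)\xi\|\le h^\gamma\|\xi\|$ *for all $\xi$ in the span of the heavy rows;*

(c) $\|F_L(\beta)-F_L(\beta^*)+\beta-\beta^*\|\le h^\gamma(\|\beta-\beta^*\|+\sqrt h)$.

PROOF. Let $\epsilon_1=h^{(q-2)/(4q)}$, $\lambda=h^{(q-2)/8}$ and $J=\{i:\epsilon_1<v_i\le\epsilon\}$. Then $E|J\cup H|\le Cm\epsilon_1^{-q}=Cp\lambda^2$. Applying (3.1) to the columns of $G_{J\cup H}$ gives

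$$\|G_{J\cup H}G_{J\cup H}'/p-I\|=O_p(\lambda).$$

This proves (a). It also gives $\|X_J\|=O_p(\sqrt n)$, and $\|X_J\xi\|\le O_p(\lambda\sqrt n)\|\xi\|$ uniformly over the span of the heavy rows.

Hence $A-A_{\epsilon_1}$ has norm $O_p(\lambda)$ on that span. Also, the rows in $J$ contribute at most $C\|X_J\||J|^{1/2}/n=O_p(\lambda\sqrt h)$ to $F_L$, uniformly in $\beta$. Finally, Lemma 3.1 with radius $h^{1/4}$ bounds $\|A_{\epsilon_1}-I\|$ by a positive power of $h$. These three bounds give (b) and (c). □

By (a),

$$\|Mu\|\le Cn^{-1/2}\Big(\sum_Hv_i^2u_i^2\Big)^{1/2}. \tag{3.3}$$

Since $\|F_L(0)\|=O_p(\sqrt h)$, the strong convexity in (3.2) shows that w.h.p. $F_L$ has a unique zero $\beta_L$ in the ball, of norm $O_p(\sqrt h)$. Set $\beta_L=0$ otherwise. Then $\beta_L$ depends only on the light observations.

By (c) and (3.3), $\|\beta_L-\bar\beta\|=o_p(\sqrt h)$. The vector $\beta_L-\bar\beta$ is spherically symmetric, so

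$$a'\beta_L=a'\bar\beta+o_p(n^{-1/2}). \tag{3.4}$$

From now on we work on the event where (3.2) and (a)–(c) hold, $F_L(\beta_L)=0$, and $\|\beta_L\|+\Lambda/\sqrt n\le h^{1/3}$. It holds w.h.p. and is invariant under a common rotation of the rows.

**THEOREM 3.3.** *The set $\mathcal Z$ is nonempty w.h.p., has diameter $O_p(h^{q/4})$, and satisfies $\sup_{\mathcal Z}\|\beta-\bar\beta\|=o_p(\sqrt h)$. In particular, $\|\beta\|^2=(\sigma^2+o_p(1))p/n$ uniformly on $\mathcal Z$.*

PROOF. By (3.2) and (3.3), on the ball

$$Q(\beta)-Q(\beta_L)\ge\tfrac14nd\|\beta-\beta_L\|^2-C\sqrt n\,\Lambda\|\beta-\beta_L\|. \tag{3.5}$$

So the minimum of $Q$ over the ball is attained in the interior. Every root satisfies $A(\beta,\beta_L)(\beta-\beta_L)=Mu$, and therefore $\|\beta-\beta_L\|\le C\Lambda/\sqrt n=O_p(h^{q/4})$. □

For $i\in H$ put $y_i=R_i-x_i'\beta_L$. Also put $\omega(\beta)=F_L(\beta)+\beta-\beta_L$.

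**LEMMA 3.4.** *Let $\|\beta\|,\|\beta^*\|\le h^{1/4}$ and $\|\beta-\beta^*\|\le C\Lambda/\sqrt n$. For $i\in H$, the residuals $r_i=R_i-x_i'\beta$ satisfy*

$$-x_i'F(\beta)=y_i-r_i-v_i^2\psi(r_i)/d-x_i'\omega(\beta^*)+v_ie_i,\qquad \|e\|\le Ch^\gamma\Lambda. \tag{3.6}$$

*In particular, every $\beta\in\mathcal Z$ satisfies*

$$r_i+v_i^2\psi(r_i)/d=y_i+v_ie_i,\qquad \|e\|\le Ch^\gamma\Lambda. \tag{3.7}$$

PROOF. By (a), (b) and the symmetry of $A$, $\|G_H(A-I)\|\le h^\gamma\sqrt{2p}$. Also $x_i'x_j/n=v_iv_jg_i'g_j/p$. Thus, for arbitrary $\xi\in\mathbb R^p$ and $u\in\mathbb R^H$,

$$\begin{aligned}x_i'A\xi&=x_i'\xi+v_ie_{1i},&\|e_1\|&\le Ch^\gamma\sqrt n\,\|\xi\|,\\ x_i'Mu&=v_i^2u_i/d+v_ie_{2i},&\|e_2\|&\le Ch^\gamma\Big(\sum_Hv_j^2u_j^2\Big)^{1/2}.\end{aligned} \tag{3.8}$$

Insert these in

$$F(\beta)=\omega(\beta^*)-(\beta^*-\beta_L)-A(\beta,\beta^*)(\beta-\beta^*)+Mu$$

to get (3.6). For (3.7), take $\beta^*=\beta_L$. □

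The next lemma controls a single direction more accurately than a norm bound can. It is stated for differential equations so that it also covers gradient flow. If $\dot b_j=F_L(b_j)+f_j(t)$ for $j=1,2$ and both paths stay in the ball, then (3.2) gives

$$\|b_1(t)-b_2(t)\|\le e^{-t/2}\|b_1(0)-b_2(0)\|+\int_0^te^{(s-t)/2}\|f_1(s)-f_2(s)\|\,ds. \tag{3.9}$$

For a measurable path $u:[0,\infty)\to[-B,B]^H$, let $b^u$ solve $\dot b=F_L(b)+Mu(t)$ with $b(0)=\beta_L$. Comparison with the constant path $\beta_L$ shows that $b^u$ stays within $C\Lambda/\sqrt n$ of $\beta_L$. Put $\bar u(t)=\int_0^te^{s-t}u(s)\,ds$. For vectors $u\in\mathbb R^H$ define

$$U(u)=\frac1{md}\sum_Hz_iv_iu_i,\qquad\text{so that}\quad a'Mu=wU(u).$$

**LEMMA 3.5.** *For any nonrandom times $t=t_n$,*

$$\sup_u|a'b^u(t)-a'\beta_L-wU(\bar u(t))|=o_p(w).$$

*Consequently, uniformly over $\beta\in\mathcal Z$, with $u_i=\psi(R_i-x_i'\beta)$,*

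$$a'\beta=a'\bar\beta+wU(u)+o_p(w+n^{-1/2}). \tag{3.10}$$

PROOF. Let $D^u=b^u-\beta_L-M\bar u$. For two paths $u,u^*$, the difference $D=D^u-D^{u^*}$ solves

$$\dot D=-AD-(A-I)M(\bar u-\bar u^*),\qquad D(0)=0,$$

where $A=A(b^u,b^{u^*})$. By (3.2), (b), (3.3) and the Cauchy–Schwarz inequality,

$$\|D(t)\|^2\le\frac{Ch^{2\gamma}}n\sum_Hv_i^2\int_0^te^{-s/2}\{\bar u_i(t-s)-\bar u_i^*(t-s)\}^2ds.$$

Condition on the data. Let $g\sim\mathcal N_p(0,I)$, and let the $W_i$ be independent Brownian motions. The increment variances of $u\mapsto g'D^u(t)$ are at most those of

$$u\mapsto Ch^\gamma n^{-1/2}\sum_Hv_i\int_0^te^{-s/4}\bar u_i(t-s)\,dW_i(s).$$

Each $\bar u_i$ vanishes at $0$, is bounded by $B$, and is $2B$-Lipschitz. Integration by parts therefore bounds the $i$th integral by $3B\int_0^\infty e^{-s/4}|W_i(s)|\,ds$, for every $u$. Since $D^0=0$, the Sudakov–Fernique inequality gives

$$E_g\sup_u|g'D^u(t)|\le Ch^\gamma n^{-1/2}\sum_Hv_i.$$

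By rotation invariance, $\sup_u|a'D^u(t)|$ has the same unconditional law as $\sup_u|g'D^u(t)|/\|g\|$. It is therefore $O_p(h^\gamma m/\sqrt{np})=o_p(w)$.

A root $\beta$ is a constant solution of the equation driven by its own constant vector $u$. By (3.9), $\|b^u(n)-\beta\|\le2\delta e^{-n/2}$, and $\bar u(n)=(1-e^{-n})u$. Take $t=n$ and use (3.4) to obtain (3.10). □

**LEMMA 3.6.** *Let $\mu_\epsilon$ be the restriction of $\mu$ to $\{v>\epsilon\}$. If $m\to\infty$, the measure with mass $1/m$ at each $(v_i,y_i,z_i)$, $i\in H$, converges weakly in probability to $\mu_\epsilon\times\mathcal N(0,1)$. If $m\to m_0<\infty$, the points $(v_i,y_i)$, $i\in H$, converge in law to a Poisson process with mean measure $m_0\mu_\epsilon$.*

PROOF. Condition on the scales and the light observations. Let $N_i$ be the coordinate of $g_i$ along the component of $-\beta_L$ orthogonal to $a$. For $i\in H$, the variables $R_i,N_i,z_i$ are then independent, and the last two are standard normal. By (2.3), (3.4) and $\|\beta_L-\bar\beta\|=o_p(\sqrt h)$,

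$$y_i=R_i+v_i\{(\sigma+o_p(1))N_i+o_p(1)z_i\},$$

where the $o_p(1)$ terms do not depend on $i$. Also $nP(v_1>t)/m\to c_0t^{-q}$. The two assertions follow from the weak law and the Poisson limit for binomial counts. □

## 4. The number of consistent roots

Equation (3.7) says that a root nearly solves most of the scalar equations. The converse is more delicate, because correcting one residual may push others off their branches. We avoid successive corrections by changing the loss only where a global minimizer cannot place a residual.

For a set $K$, write $H_K=\{i\in H:(v_i,y_i)\in K\}$.

**LEMMA 4.1.** *Let $K\subset\mathcal R\cap\{r_+>r_-\}$ be compact and let $\eta>0$. There is $C=C(K,\eta)$ such that the following holds w.h.p. For every assignment of a target $r_+(v_i,y_i)$ or $r_-(v_i,y_i)$ to each $i\in H_K$, some local minimizer of $Q$ in $\mathcal Z$ has its $i$th residual within $\eta$ of the target for all but $Ch^\gamma\Lambda^2$ of these indices.*

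PROOF. Constants in this proof may depend on $K$.

*Step 1: the modified loss.* For $(v,y)\in K$ let

$$\phi(r)=\rho(r)+d(r-y)^2/(2v^2).$$

Its stationary points are the solutions of (2.1). Suppose the target is $r_+$; the other case is the mirror image. The second largest solution $r_0$ is a strict local maximum of $\phi$. Let $r_1<r_0$ minimize $\phi$ on $(-\infty,r_0]$. The unique minimizer on $[r_0,\infty)$ is $r_+$.

By compactness there are $\zeta,\zeta_0>0$, depending only on $K$, such that

$$\phi\ge\max\{\phi(r_1),\phi(r_+)\}+2\zeta\quad\text{on }I_0=[r_0-\zeta_0,r_0+\zeta_0].$$

Choose a smooth monotone $\chi$ equal to $\zeta-\phi(r_1)$ to the left of $I_0$ and to $-\phi(r_+)$ to its right, with $|\chi|+|\chi''|\le C$. Then $\tilde\phi=\phi+\chi$ satisfies

$$\tilde\phi(r_+)=0,\qquad\tilde\phi(r_1)=\zeta,\qquad\tilde\phi\ge2\zeta\ \text{ on }I_0. \tag{4.1}$$

Moreover, $\tilde\phi(r)\ge\zeta_1$ whenever $|r-r_+|\ge\eta$, for some $\zeta_1=\zeta_1(K,\eta)>0$.

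Let $J$ consist of those $i\in H_K$ for which

$$\sum_{j\in H\setminus\{i\}}v_j^2(g_i'g_j/p)^2\le h^\gamma. \tag{4.2}$$

By (a), the left sides sum over $i\in H$ to at most $h^{2\gamma}\Lambda^2$. Hence $|H_K\setminus J|\le h^\gamma\Lambda^2$. Let $\tilde\beta$ minimize

$$\tilde Q(\beta)=Q(\beta)+\sum_{i\in J}\chi_i(R_i-x_i'\beta)$$

over the ball. The added sum is bounded by $C\Lambda^2$, so (3.5) gives $\|\tilde\beta-\beta_L\|\le C\Lambda/\sqrt n$.

*Step 2: $\tilde\beta$ is an exact root.* Fix $i\in J$, and let $\tilde r$ be its residual at $\tilde\beta$. At the point $\tilde\beta-(r-\tilde r)x_i/\|x_i\|^2$ this residual equals $r$. Consider $\tilde Q$ along this line, with $r-\tilde r$ bounded.

By (a) and (b), the light terms have second derivative

$$nd\,x_i'Ax_i/\|x_i\|^4=d/v_i^2+O(h^\gamma).$$

By (4.2), the heavy terms other than the $i$th have total second derivative $O(h^\gamma)$. So for some real $\alpha_0,\alpha_1$, the restriction of $\tilde Q$ to the line is

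$$\tilde\phi_i(r)+\alpha_0+\alpha_1r+O\big(h^\gamma(r-\tilde r)^2\big), \tag{4.3}$$

and it is minimized at $\tilde r$.

If $\tilde r$ were in $I_0$, it would be a convex combination of $r_1$ and $r_+$. Compare (4.3) at $\tilde r$ with the same combination of its values at these two points. The affine part cancels, and (4.1) gives $2\zeta\le\zeta+O(h^\gamma)$, which is false for large $n$.

This applies to every $i\in J$, so $\tilde Q-Q$ is constant near $\tilde\beta$. Thus $\tilde\beta$ is a local minimizer of $Q$ and satisfies (3.7).

*Step 3: most targets are met.* Stationarity in (4.3) and equation (3.7) give $\alpha_1=-\phi_i'(\tilde r)=-de_i/v_i$. If $|e_i|\le\eta_0\le1$, then $\tilde r$ is bounded. Comparing (4.3) at $\tilde r$ and $r_+$ gives

$$\tilde\phi_i(\tilde r)\le C(\eta_0+h^\gamma).$$

For small fixed $\eta_0$ and large $n$ this is below $\zeta_1$, so $|\tilde r-r_+|<\eta$. At most $Ch^{2\gamma}\Lambda^2/\eta_0^2$ indices have $|e_i|>\eta_0$. □

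**THEOREM 4.2.** *Under the conditions of Section 2,*

$$P\{\#\mathcal Z=1\}-\exp\{-\nu n(p/n)^{q/2}\}\to0.$$

*Hence the root is unique w.h.p. if and only if $p=o(n^{1-2/q})$. If $m\to\infty$ and $\nu_1<\nu$, then w.h.p. $\mathcal Z$ contains at least $2^{\nu_1m}$ local minimizers of $Q$.*

PROOF. By passing to subsequences, assume $m\to m_0\in[0,\infty]$.

Suppose $m_0=\infty$. Choose $K$ as in Lemma 4.1 whose interior has $\mu$-measure above some $\nu_2>\nu_1$, and choose $2\eta<\min_K(r_+-r_-)$. By Lemma 3.6, $|H_K|\ge\nu_2m$ w.h.p. Each of the $2^{|H_K|}$ assignments is met by a local minimizer with at most $Ch^\gamma\Lambda^2=o_p(m)$ exceptions. One minimizer can serve at most

$$\sum_{j\le Ch^\gamma\Lambda^2}\binom{|H_K|}{j}=e^{o_p(m)}$$

assignments. This proves the count.

Suppose $m_0<\infty$. Outside an event of arbitrarily small limiting probability, $|H|$ is bounded and all the $(v_i,y_i)$ lie in a fixed compact subset of $\mathcal R$. Then $h^\gamma\Lambda^2\to0$. If some heavy row has $r_+>r_-$, Lemma 4.1 therefore gives two distinct roots.

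If no heavy row does, let $\beta,\beta^*\in\mathcal Z$ have heavy residual vectors $r,r^*$ and scores $u,u^*$. By (3.7), $r_i$ and $r_i^*$ are within $o(1)$ of the unique solution of (2.1), where $1+v_i^2\psi'/d\ge c$. The identity

$$A(\beta,\beta^*)(\beta-\beta^*)=M(u-u^*)$$

gives $\sqrt n\|\beta-\beta^*\|\le C\|r-r^*\|$. Multiplying the identity by each $x_i'$ and using (3.8) then gives

$$c\|r-r^*\|\le Ch^\gamma\|r-r^*\|.$$

Hence $r=r^*$ and $\beta=\beta^*$. By Lemma 3.6, the probability that no heavy row has $r_+>r_-$ tends to $e^{-\nu m_0}$. □

## 5. Bias and normality of linear combinations

At a solution of (2.1), $\psi(r)=d(y-r)/v^2$. Among the solutions, the score is therefore largest at $r_-$ and smallest at $r_+$. For $i\in H$ define

$$u_i^+=\begin{cases}\psi(r_-(v_i,y_i)),&z_i>0,\\ \psi(r_+(v_i,y_i)),&z_i\le0.\end{cases}$$

By the Cauchy–Schwarz inequality, uniformly over $J\subset H$,

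$$m^{-1}\sum_Jv_i|z_i|\le(|J|/m)^{1/2}O_p(1). \tag{5.1}$$

Thus a small fraction of the indices has little effect on $U$. If $m\to\infty$, then Lemma 3.6, (5.1) and the continuity of $r_\pm$ on $\mathcal R$ give

$$U(u^+)\to_p\frac1{\sqrt{2\pi}}\int\frac vd\{\psi(r_-)-\psi(r_+)\}\,d\mu=\kappa. \tag{5.2}$$

**THEOREM 5.1.** *Under the conditions of Section 2, for any nonrandom unit vectors $a$,*

$$\max_{\beta\in\mathcal Z}a'\beta=a'\bar\beta+\kappa w+o_p(w+n^{-1/2}),$$

$$\min_{\beta\in\mathcal Z}a'\beta=a'\bar\beta-\kappa w+o_p(w+n^{-1/2}).$$

*The same expansions hold for the supremum and infimum over the local minimizers of $Q$ in $\mathcal Z$.*

PROOF. Replacing $a$ by $-a$ reduces the second expansion to the first. If $m$ is bounded, then $w=o(n^{-1/2})$, and (3.10) and (5.1) suffice. So assume $m\to\infty$.

Fix $\eta>0$. Choose a compact $K\subset\mathcal R$ such that $|H\setminus H_K|\le\eta m$ w.h.p. For every root, (3.7) shows that

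$$\psi\big(r_+(v_i,y_i+v_ie_i)\big)\le u_i\le\psi\big(r_-(v_i,y_i+v_ie_i)\big).$$

The functions $r_\pm$ are uniformly continuous near $K$, and $\|e\|^2=o_p(m)$ uniformly over roots. Hence all but $o_p(m)$ indices in $H_K$ satisfy

$$\psi(r_+(v_i,y_i))-\eta\le u_i\le\psi(r_-(v_i,y_i))+\eta. \tag{5.3}$$

Since $\eta$ is arbitrary, (5.1) and (5.2) give $\sup_{\mathcal Z}U(u)\le\kappa+o_p(1)$.

For the reverse inequality, apply Lemma 4.1 to the compact set $K\cap\{r_+>r_-\}$. Take the target $r_-$ when $z_i>0$ and $r_+$ otherwise. On the rest of $K$ we have $r_-=r_+$, and (5.3) applies. The resulting local minimizer has $|u_i-u_i^+|\le C\eta$ for all but $\eta m+o_p(m)$ heavy indices. By (5.1) and (5.2), the supremum of $U(u)$ over local minimizers is at least $\kappa-o_p(1)$. Now use (3.10). □

**COROLLARY 5.2.** *The convergence $\sqrt n\,a'\hat\beta\to_D\mathcal N(0,\sigma^2)$ holds for every measurable choice $\hat\beta\in\mathcal Z$ if and only if $p^{q-1}/n^{q-2}\to0$. If $p^{q-1}/n^{q-2}\to b^2$ with $0\le b<\infty$, the two extreme choices have limits $\mathcal N(\pm\kappa b,\sigma^2)$.*

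PROOF. We have $nw^2=p^{q-1}/n^{q-2}$ and $\kappa>0$. Apply Theorem 5.1 and (2.3). □

The extreme bias also arises from descent. A heavy residual that starts far out on one side stops at the first solution of (2.1) it meets, and this is the solution that defines $u^+$.

**THEOREM 5.3.** *Assume the conditions of Section 2, fix $0<\theta\le\delta/4$, and let $\beta(t)$ be the gradient flow*

$$\dot\beta=-\nabla Q(\beta)/(nd),\qquad\beta(0)=\theta a.$$

*Let $\gamma$ be as in Lemma 3.2. For any nonrandom $T$ with $q\log(n/p)\le T\le(n/p)^\gamma$,*

$$a'\beta(T)=a'\bar\beta+\kappa w+o_p(w+n^{-1/2}).$$

PROOF. Let $u_i(t)=\psi(r_i(t))$ be the heavy scores along the flow. Let $b(t)$ solve $\dot b=F_L(b)$ with $b(0)=\theta a$. This path depends only on the light observations. By (3.9), both paths stay in the ball, and

$$\sup_t\|\beta(t)-b(t)\|\le C\Lambda/\sqrt n,\qquad\|\beta(T)-b^u(T)\|\le\delta h^{q/2}=o(w). \tag{5.4}$$

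By Lemma 3.5 and (3.4),

$$a'\beta(T)=a'\bar\beta+wU(\bar u(T))+o_p(w+n^{-1/2}).$$

As before, we may assume $m\to\infty$. By (5.1) and (5.2), it suffices to show that $\bar u_i(T)$ is close to $u_i^+$ for most $i$. Fix $\eta$ and $K$ as in the proof of Theorem 5.1.

*Step 1: the side from which a residual approaches.* By symmetry, $EF_L(\ell a)=-k(\ell)a$ for real $\ell$, where $k(0)=0$. For small $\delta$ and large $n$, dominated convergence gives

$$k'(\ell)=d^{-1}E\big[s_1^2z_1^2\psi'(R_1-\ell s_1z_1)1\{v_1\le\epsilon\}\big]\ge\tfrac12,\qquad0\le\ell\le\delta.$$

Let $\dot\ell=-k(\ell)$ with $\ell(0)=\theta$. For a constant $\tau\ge1$, define the nonrandom time $t_1$ by $\ell(t_1)=\tau\sqrt h$. Then $t_1\le\log(1/h)$, so $T-t_1\to\infty$.

For each $\ell$, $E\|F_L(\ell a)-EF_L(\ell a)\|^2\le Ch$. Applying (3.9) to $b(t)$ and $\ell(t)a$ gives

$$\|b(t_1)-\tau\sqrt h\,a\|=O_p(\sqrt h),$$

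with a bound that does not depend on $\tau$. The heavy $g_i$ are independent of $b(t_1)$. Together with (5.4) and (a), this yields

$$r_i(t_1)=R_i+v_i(-\tau z_i+\xi_i),\qquad\sum_H\xi_i^2=O_p(m),$$

again with a bound free of $\tau$.

We can therefore fix $\tau$, and then $C_1$, so that the following holds with probability at least $1-\eta$ for large $n$. For all but $\eta m$ indices in $H_K$, we have $|r_i(t_1)|\le C_1$, and

$$r_i(t_1)<r_-(v_i,y_i)\ \text{ if }z_i>0,\qquad r_i(t_1)>r_+(v_i,y_i)\ \text{ if }z_i\le0.$$

*Step 2: the scalar dynamics.* For $t\ge t_1$,

$$\|b(t)-\beta_L\|\le e^{-(t-t_1)/2}O_p(\sqrt h).$$

Thus (3.6) applies with $\beta^*=b(t)$, and gives

$$\dot r_i=y_i-r_i-v_i^2\psi(r_i)/d+v_if_i(t),\qquad f_i(t)=e_i(t)-g_i'\omega(b(t))/\sqrt h.$$

By (3.2) and (c),

$$\|\omega(b(t))\|\le\min\{e^{-(t-t_1)/2},h^\gamma\}\,O_p(\sqrt h),$$

so $\int_{t_1}^\infty\|\omega(b(t))\|^2dt=o_p(h)$. This path is independent of the heavy $g_i$. Taking conditional expectations for the terms that involve it, we obtain

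$$\sum_H\int_{t_1}^Tf_i^2\,dt\le CTh^{2\gamma}\Lambda^2+o_p(m)=o_p(m). \tag{5.5}$$

*Step 3: trapping.* Take an index retained in Step 1 with $z_i>0$; the other case is symmetric. By regularity and the boundedness of $\psi$, there are $c>0$ and $0<\eta_1\le\eta$ such that, uniformly on $K$,

$$(r-r_-)\{y-r-v^2\psi(r)/d\}\le-c(r-r_-)^2\quad\text{for }r\le r_-+\eta_1.$$

While $D=r_i-r_-(v_i,y_i)$ is at most $\eta_1$, it follows that

$$\frac{d}{dt}D^2\le-cD^2+v_i^2f_i^2/c.$$

By (5.5), $\int_{t_1}^Tv_i^2f_i^2\,dt<c\eta_1^2/2$ for all but $o_p(m)$ of the retained indices. For these, $D$ starts negative and cannot climb from $0$ to $\eta_1$. Hence, on all of $[t_1,T]$,

$$D(t)^2\le e^{-c(t-t_1)}D(t_1)^2+\eta_1^2/2.$$

Since $T-t_1\to\infty$, we get $|\bar u_i(T)-u_i^+|\le C\eta+o(1)$. As $\eta$ is arbitrary, the proof is complete. □

REMARKS. (1) Portnoy's Theorem 4.1 can be repaired below the uniqueness threshold, without spherical symmetry. Suppose the rows are i.i.d., centered and isotropic, with $\sup_{\|y\|=1}E|x_i'y|^q\le C$ for some $q>2$. Tikhomirov (2018) shows that for $n\ge2p$, with probability at least $1-1/p$,

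$$\|X'X/n-I\|\le C\big\{\max_i\|x_i\|^2/n+h^{1-2/q}\log^4(1/h)+h^{1-2/\min(q,4)}\big\}.$$

If $p=o(n^{1-2/q})$, the right side is $o_p(1)$ by Markov's inequality. Portnoy's covering argument for X1 bounds the truncated sum below by an arbitrary fraction of $n$, and subtraction gives X2. Theorem 4.2, applied with tail index slightly above $q$, shows that the exponent $1-2/q$ cannot be raised for this class.

(2) Suppose a root is chosen by a rule that is regression and rotation equivariant. Then $\hat\beta-\bar\beta$ is spherically symmetric, and Theorem 3.3 gives $\sqrt n\,a'\hat\beta\to_D\mathcal N(0,\sigma^2)$ throughout the range $p/n\to0$. Deleting the heavy rows has the same effect, by (3.4). A fixed starting value breaks the equivariance, and Theorem 5.3 gives the resulting bias.

(3) The count in Theorem 4.2 is only a lower bound, and Theorem 5.3 makes no claim about times beyond $(n/p)^\gamma$. Scores with discontinuous derivative and estimation of the error scale are not treated.
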